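# Optimal Gradient-Based Adaptation with Expiring Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient steps are needed to adapt to a convex task once an initialization and a preconditioner have been meta-learned. Our tool is a full-matrix adaptive method in which a gradient leaves the preconditioner after the iterate has travelled far enough along it. Its guarantee is that of preconditioned gradient descent with a trace replaced by a log-determinant.

On a single task in a ball of radius $R$ in $\mathbb R^d$, this gives a deterministic cutting-plane method that reaches accuracy $\varepsilon$ with $O(d\log(dR/\varepsilon))$ oracle calls and $O(d^2\log d)$ amortized operations per call. It needs neither the randomization nor the fast matrix multiplication of earlier near-quadratic methods. On many tasks whose solutions have covariance $B$, it lowers the average number of steps from $\operatorname{Tr}(B)/\varepsilon^2$ to $O(1+\log\det(I+B/\varepsilon^2))$. We prove a matching lower bound for every $B$.

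## 1 Introduction

*Gradient-based meta-learning* (GBML) uses past tasks to configure a descent method so that it solves the next task in few steps [2, 3]. The ARUBA framework of Khodak, Balcan and Talwalkar [1] analyzes such methods in two stages. One first bounds the cost of a single task as a function of the initialization and preconditioner, and then minimizes these bounds online. If the task solutions have variance $V^2$, the resulting regret bounds give accuracy $\varepsilon$ after about $V^2/\varepsilon^2$ steps.

This leaves open how fast adaptation can be. The bound is polynomial in $1/\varepsilon$ even when all solutions lie on one known line, where bisection needs only logarithmically many steps. Cutting-plane methods generalize bisection, but they fit poorly into GBML. The ellipsoid method wastes a factor of $d$ in gradient evaluations. The methods that avoid this loss maintain barriers, leverage scores or random walks, and their guarantees scale with the ambient dimension.

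Our starting point is a heuristic from Section 6 of [1]: the damping that AdaGrad [4] applies to a direction should be offset by the distance travelled along it. We apply this to each gradient separately. In the resulting method, **LAPSE**, a gradient damps its own direction until the iterate has moved a prescribed distance along it, and is then discarded for good. This gives the following results.

- **Adapting to the Within-Task Geometry:** LAPSE satisfies the usual bound for preconditioned gradient descent with $\operatorname{Tr}(X)$ replaced by $\log\det(I+X)$. It attains the optimal oracle complexity of Lipschitz convex minimization in every regime of dimension and accuracy. It makes at most two rank-one updates per gradient on average.
- **Adapting Across Restarts:** Passing an initialization and preconditioner from each run to the next gives a cutting-plane method with $O(d\log(dR/\varepsilon))$ calls and $O(d^2\log d)$ operations per call. To our knowledge, it is the first with near-linear call count and near-quadratic cost per call that is deterministic, and the first that avoids fast matrix multiplication.
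- **Adapting to Related and Drifting Tasks:** We meta-learn the parameters of LAPSE and reach $O(1+\log\det(I+B/\varepsilon^2))$ steps per task, where $B$ is the covariance of the solutions. This is optimal for every $B$, and it extends to moving environments.
- **Statistical Learning-to-Learn:** For separable classification tasks, the same quantity divided by the sample size bounds the error on a new task.

### 1.1 Related Work

**Theory of GBML:** The guarantees for learning an initialization or preconditioner in [1] and in later work [5, 6] rest on $\sqrt m$-type bounds for $m$ within-task steps. They therefore need $\operatorname{poly}(1/\varepsilon)$ steps. Balcan, Blum and Vempala [7] reuse earlier solutions when tasks share a subspace. Our bound covers an arbitrary spectrum and an arbitrary order of tasks.

**Cutting-plane methods:** Table 1 lists the main results, with $L=\log(dR/\varepsilon)$ and $\omega$ the matrix multiplication exponent. Random walks also achieve $O(dL)$ calls, at a larger polynomial cost [13]. The method of [12] uses less arithmetic than ours by a factor of $\log d$.

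| Method | Calls | Operations per call | Deterministic | Fast matrix multiplication |
|---|---|---|---|---|
| Ellipsoid [8, 9] | $d^2L$ | $d^2$ | yes | no |
| Vaidya [10] | $dL$ | $d^\omega$ | yes | yes ($d^3$ without) |
| Lee, Sidford, Wong [11] | $dL$ | $d^2L^{O(1)}$ | no | yes |
| Jiang, Lee, Song, Wong [12] | $dL$ | $d^2$ | no | yes |
| Theorem 4.1 | $dL$ | $d^2\log d$ | yes | no |

*Table 1: Cutting-plane methods. Entries are amortized and up to constants.*

**Variable-metric online learning:** Determinant potentials are standard for the second-order perceptron and the online Newton step [14, 15]. The work closest to our algorithm concerns online inverse optimization. Cai et al. [16] use self-normalized rank-one updates to get regret $O(d)$, with an application to convex minimization. Gupta et al. [17] obtain the optimal regret $O(\sqrt d)$ in polynomial time, and [18] reduces the overhead per round to quadratic.

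The method of [18] moves continuously along the preconditioned gradient and deletes a rank-one term after enough motion along its vector. We borrow that device. These regret bounds control the total depth of the cuts, so as black boxes they give $O(\sqrt dR/\varepsilon)$ steps. Our step and expiry rules are chosen to preserve a least-squares identity, and this identity yields the logarithmic rate.

Dropping a constraint when its multiplier reaches zero is classical in active-set methods [19, 20]. The weights that we output are accuracy certificates in the sense of [21].

## 2 Upper Bounds on the Number of Steps

Write $\langle u,v\rangle_A=u^\top Av$ and $\|v\|_A^2=\langle v,v\rangle_A$, with $\|\cdot\|$ the Euclidean norm. Logarithms are base 2 unless written $\ln$. Running times count exact real arithmetic operations, including square roots.

**Definition 2.1.** A *task* with target $\theta^*\in\mathbb R^d$ and margin $\varepsilon>0$ answers each query $\theta\in\mathbb R^d$ by either accepting it or returning a *cut*, which is a vector $g$ with
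$$\|g\|\le1\qquad\text{and}\qquad\langle g,\theta-\theta^*\rangle\ge\varepsilon .$$
Answers may be adversarial. The learner's cost is the number $m$ of cuts it receives.

This covers three standard problems.

1. **Minimization:** For a convex 1-Lipschitz $f$, accept if $f(\theta)<f(\theta^*)+\varepsilon$ and otherwise return a subgradient. The function may change between queries, so realizable online learning is included.
2. **Feasibility:** For a convex set containing the $\varepsilon$-ball around $\theta^*$, accept its points and otherwise return a unit separating vector.
3. **Classification:** For examples with $\|x\|\le1$, $y=\pm1$ and $y\langle\theta^*,x\rangle\ge\varepsilon$, return $-yx$ whenever $y\langle\theta,x\rangle\le0$. The cost is the number of mistakes [22].

**The Case of a Fixed Preconditioner:** Suppose we start at $\phi$ and step by $-Hg_i/\varepsilon$ after each cut, where $H\succ0$. Let $G=\sum_{i=1}^mg_ig_i^\top$. The linearized regret is at least $\varepsilon m$, so the standard regret bound for gradient descent gives
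$$m\le\tfrac12\|\theta^*-\phi\|_{H^{-1}}^2+\tfrac12\operatorname{Tr}(HG/\varepsilon^2).\tag{1}$$
Up to constants and scaling, this is the function of $(\phi,H)$ that is meta-learned in [1]. Taking $H=\varepsilon^2I$ gives $m\le\|\theta^*-\phi\|^2/\varepsilon^2$, whose average over tasks is $V^2/\varepsilon^2$ at the best $\phi$. We keep the two meta-parameters and change the within-task method.

## 3 Adapting to the Within-Task Geometry

LAPSE stores a set $S$ of past rounds. Round $j$ has a query $\theta_j$, a gradient $g_j$ and a scale $\lambda_j>0$. These define the current preconditioner and a *residual* for each stored gradient:
$$P=\Big(H^{-1}+\sum_{j\in S}\lambda_j^2g_jg_j^\top\Big)^{-1},\qquad r_j(u)=1-\lambda_j\langle g_j,\theta_j-u\rangle .\tag{2}$$
The residual $r_j(\theta)$ falls to zero when the iterate has made progress $1/\lambda_j$ against $g_j$.

In round $i$ the iterate moves with velocity $-Pg_i$. A gradient whose residual is about to become negative is removed from $S$, which increases $P$. The round ends when the elapsed time $\tau$, multiplied by the progress $\langle g_i,\theta_i-\theta\rangle$, equals $1/4$.

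> **Algorithm 1: LAPSE$(\phi,H)$.** Start with $\theta=\phi$ and $S=\emptyset$. Keep $P$ as in (2) whenever $S$ changes. In round $i=1,2,\dots$:
>
> 1. Set $\theta_i\gets\theta$ and $\tau\gets0$, and obtain $g_i\ne0$.
> 2. Set $v\gets Pg_i$, and let $s>0$ solve $(\tau+s)\langle g_i,\theta_i-\theta+sv\rangle=\frac14$.
> 3. Set $s'\gets\min\big\{r_j(\theta)/(\lambda_j\langle g_j,v\rangle):j\in S,\ \langle g_j,v\rangle>0\big\}$, with $\min\emptyset=\infty$.
> 4. Set $\theta\gets\theta-\min\{s,s'\}\,v$ and $\tau\gets\tau+\min\{s,s'\}$.
> 5. If $s'<s$, remove from $S$ one index attaining $s'$ and return to step 2. Otherwise set $\lambda_i\gets2\tau$, add $i$ to $S$, and end the round.

In step 2 the left side is below $1/4$ at $s=0$ and increases to infinity, so $s$ is well defined. On a task, an accepted query leaves the state unchanged, so rounds correspond to cuts.

**Theorem 3.1.** *Run Algorithm 1 for $m$ rounds on arbitrary, adaptively chosen nonzero vectors, and let $G=\sum_{i=1}^mg_ig_i^\top$. Then the final weights $w_j=\lambda_jr_j(\theta)$, $j\in S$, are nonnegative, and for every $u\in\mathbb R^d$ and $\varepsilon>0$,*
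$$\sum_{j\in S}w_j\big(\langle g_j,\theta_j-u\rangle-\varepsilon\big)\le\frac12\Big(\|u-\phi\|_{H^{-1}}^2+\log\det(I+HG/\varepsilon^2)-\frac m4\Big).\tag{3}$$
*In particular, on any task with target $\theta^*$ and margin $\varepsilon$,*
$$m\le4\|\theta^*-\phi\|_{H^{-1}}^2+4\log\det(I+HG/\varepsilon^2).\tag{4}$$
*The run makes at most $2m$ rank-one updates and takes $O(md^2+m^2d)$ operations.*

Since $\ln\det(I+X)\le\operatorname{Tr}X$ for $X\succeq0$, bound (4) is never worse than (1) by more than a constant factor. The algorithm does not need to know $\varepsilon$. The proof rests on three properties of the final state.

**Lemma 3.1.** *After $m$ rounds, write $r_j=r_j(\theta)$ and $Q=\|\theta-\phi\|_{H^{-1}}^2+\sum_{j\in S}r_j^2$. Then:*

1. *$r_j\ge0$ for all $j\in S$, and for every $u\in\mathbb R^d$,*
$$Q=\langle\theta-\phi,u-\phi\rangle_{H^{-1}}+\sum_{j\in S}r_j\,r_j(u).\tag{5}$$
2. *$Q\ge m/4$.*
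3. *Every $J\subseteq S$ satisfies $\det\big(I+H\sum_{j\in J}\lambda_j^2g_jg_j^\top\big)\ge2^{|J|}$.*

*Proof.* Index $i$ enters $S$ with residual $1-2\tau\cdot\frac1{4\tau}=\frac12$, and steps 3 and 4 keep all stored residuals nonnegative. Consider
$$F=H^{-1}(\theta-\phi)+\sum_{j\in S}\lambda_jr_j(\theta)g_j ,$$
which is half the gradient of $Q$ in $\theta$. We claim that $F=-\tau g_i$ during round $i$ and that $F=0$ between rounds.

Initially $F=0$. For fixed $S$, the vector $F$ is affine in $\theta$ with linear part $P^{-1}$, so moving with velocity $-Pg_i$ changes it at rate $-g_i$. A removed index has residual zero, so removal does not change $F$. Inserting $i$ adds $2\tau\cdot\frac12g_i=\tau g_i$, which restores $F=0$. This proves the claim. Now take the inner product of $F=0$ with $\theta-u$ and use $\lambda_j\langle g_j,\theta-u\rangle=r_j-r_j(u)$. This gives (5).

For part 2, note that $Q$ starts at zero. While the iterate moves, $Q$ changes at rate
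$$\langle2F,-Pg_i\rangle=2\tau\,g_i^\top Pg_i\ge0 .$$
Removals leave $Q$ unchanged, and each insertion adds $1/4$.

For part 3, let $P_i$ be the preconditioner just before $i$ is inserted. During round $i$ the matrix $P$ only increases, so the progress in that round is at most $\tau g_i^\top P_ig_i$. The stopping rule then gives
$$\lambda_i^2\,g_i^\top P_ig_i=4\tau^2g_i^\top P_ig_i\ge4\tau\langle g_i,\theta_i-\theta_{i+1}\rangle=1 .$$
For $j\in J$ let $A_j=H^{-1}+\sum_{l\in J,\,l<j}\lambda_l^2g_lg_l^\top$. Removed indices never return, so every $l$ in this sum was in $S$ when $j$ was inserted. Hence $A_j^{-1}\succeq P_j$, and
$$\det(A_j+\lambda_j^2g_jg_j^\top)=(1+\lambda_j^2g_j^\top A_j^{-1}g_j)\det A_j\ge2\det A_j .$$
Multiplying over $j\in J$ in increasing order proves part 3. ∎

*Proof of Theorem 3.1.* Let $J=\{j\in S:\varepsilon\lambda_j<1\}$. Substitute $r_j(u)=1-\lambda_j\langle g_j,\theta_j-u\rangle$ into (5) and use $r_j\ge0$:
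$$\begin{aligned}
\sum_{j\in S}w_j\big(\langle g_j,\theta_j-u\rangle-\varepsilon\big)
&=\langle\theta-\phi,u-\phi\rangle_{H^{-1}}+\sum_{j\in S}r_j(1-\varepsilon\lambda_j)-Q\\
&\le\frac{\|\theta-\phi\|_{H^{-1}}^2+\|u-\phi\|_{H^{-1}}^2}2+\sum_{j\in J}\frac{r_j^2+1}2-Q\\
&\le\tfrac12\big(\|u-\phi\|_{H^{-1}}^2+|J|-Q\big).
\end{aligned}$$
By part 2 of the lemma, $Q\ge m/4$. Since $\sum_{j\in J}\lambda_j^2g_jg_j^\top\preceq G/\varepsilon^2$, part 3 gives $|J|\le\log\det(I+HG/\varepsilon^2)$. This proves (3). On a task, the left side of (3) is nonnegative at $u=\theta^*$, which proves (4).

Each pass through steps 2–5 inserts or removes one index. Each index is inserted once and removed at most once, so there are at most $2m$ passes. A pass needs one matrix-vector product, $O(m)$ inner products and one Sherman–Morrison update. ∎

The proof never bounds how much a removal lowers the determinant. It applies the determinant argument only to the gradients that survive, and uses the growth of $Q$ to show that many do.

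**Bounded Gradients:** For meta-learning we want a bound that does not involve $G$. For $\Sigma\succeq0$ define
$$\mathcal L(\Sigma)=\log\det(I+\Sigma/\varepsilon^2),\qquad \mathbf U(\phi,\Sigma;u)=96\|u-\phi\|^2_{(\Sigma+\varepsilon^2I)^{-1}}+8\mathcal L(\Sigma).$$

**Corollary 3.1.** *If $\|g_i\|\le1$ for all $i$ and $H=(\Sigma+\varepsilon^2I)/12$, the right side of (3) is at most $(\mathbf U(\phi,\Sigma;u)-m)/16$. Hence any task returns at most $\mathbf U(\phi,\Sigma;\theta^*)$ cuts.*

Up to their coefficients, the two terms of $\mathbf U$ are those of the negative log-likelihood of $\theta^*$ under $\mathcal N(\phi,\Sigma+\varepsilon^2I)$. If we only know that $\|\theta^*\|\le R$, we use the *default parameters* $\phi=0$ and $\Sigma=R^2I/d$, and set
$$N=\Big\lceil75\,d\log\Big(1+\frac{R^2}{d\varepsilon^2}\Big)\Big\rceil .\tag{6}$$

**Corollary 3.2.** *With the default parameters, a task with $\|\theta^*\|\le R$ returns fewer than $N$ cuts. If instead the $g_i$ are subgradients of a convex 1-Lipschitz $f:\mathbb R^d\to\mathbb R$, then after $N$ rounds the average $\bar\theta=\sum_jw_j\theta_j/\sum_jw_j$ satisfies*
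$$f(\bar\theta)<\min_{\|u\|\le R}f(u)+\varepsilon .$$
*In both cases the run can be implemented in $O(N^2d)$ operations.*

The second statement uses no function values. The count $N$ has order $R^2/\varepsilon^2$ in high dimension and $d\log(R/\varepsilon)$ at high accuracy. It matches the classical lower bounds [8] in these regimes and in between.

## 4 Adapting Across Restarts: A Deterministic Cutting-Plane Method

The cost of a round grows with the number of stored gradients. To cap it, we split one long run into short runs and update $(\phi,H)$ between them. Let $m$ be the least positive integer with $m\ge16+32d\log(9m)$, so that $m=O(d\log2d)$. After $m$ rounds of LAPSE$(\phi,H)$, we restart from
$$\phi'=\theta,\qquad H'=81m^2\Big(H^{-1}+\sum_{j\in S:\ r_j(\theta)\ge1/16}\lambda_j^2g_jg_j^\top\Big)^{-1}.\tag{7}$$
Thus the gradients that are far from expiring become permanent, and the others are dropped.

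A *separation oracle* for a convex set $K$ either reports that $\theta\in K$ or returns $g\ne0$ with $\langle g,\theta-u\rangle\ge0$ for all $u\in K$.

**Theorem 4.1.** *Let $K$ be a nonempty convex subset of the ball of radius $R$ around the origin, given by a separation oracle, and let $0<\varepsilon<R$. Start LAPSE from $(0,R^2I)$ and restart it by (7). Within*
$$32\,d\log(R/\varepsilon)+O(d\log2d)$$
*oracle calls, it finds either a point of $K$ or an ellipsoid containing $K$ whose volume is at most that of a ball of radius $\varepsilon$. It is deterministic, stores $O(d^2\log2d)$ numbers, and uses $O(d^2\log2d)$ amortized operations per call.*

This is the feasibility problem solved by the methods in Table 1. For $d\ge2$ our total work is $O(d^3L\log d)$, compared with $O(d^{\omega+1}L)$ for Vaidya's method and $O(d^4L)$ for the ellipsoid method.

The proof shows that the ellipsoid $\{u:\|u-\phi\|_{H^{-1}}\le1\}$ contains $K$ after every restart. The factor $81m^2$ costs $O(d\log m)$ in log-volume, while the retained gradients gain $\Omega(m)$.

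## 5 Adapting to Related and Drifting Tasks

Now consider $T$ tasks with margin $\varepsilon$ and targets $\theta_1^*,\dots,\theta_T^*$ of norm at most $R$. Let $m_t$ be the cost on task $t$, and let $\bar m_T=\frac1T\sum_tm_t$. After task $t$ the learner receives a point $\hat\theta_t$ with $\|\hat\theta_t-\theta_t^*\|\le\delta$. The case $\delta=0$ corresponds to the optimal-action oracle of [1].

Following ARUBA, we choose the parameters so that the bounds $\mathbf U$ are small on average. Their Gaussian form suggests tracking the second moment of the distances travelled.

> **Algorithm 2.** Use the default parameters on task 1. On task $t\ge2$ set
> $$\phi_t=\hat\theta_{t-1},\qquad\Sigma_t=\frac1T\sum_{s=2}^{t-1}(\hat\theta_s-\phi_s)(\hat\theta_s-\phi_s)^\top ,$$
> and run LAPSE$(\phi_t,(\Sigma_t+\varepsilon^2I)/12)$. If this run receives $N$ cuts, restart it once with the default parameters.

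We measure similarity relative to an arbitrary reference sequence $\Psi=(\psi_1,\dots,\psi_T)$ by
$$B_\Psi=\frac1T\sum_{t=1}^T(\theta_t^*-\psi_t)(\theta_t^*-\psi_t)^\top+\frac1T\sum_{t=2}^T(\psi_t-\psi_{t-1})(\psi_t-\psi_{t-1})^\top .$$

**Theorem 5.1.** *For every sequence of tasks and every $\Psi$, Algorithm 2 satisfies*
$$\bar m_T=O\left(\Big(1+\frac NT\Big)\Big(\mathcal L(B_\Psi)+\frac{\delta^2}{\varepsilon^2}\Big)+\frac NT\right),$$
*where the hidden constant is absolute.*

**Static Environments:** Take every $\psi_t$ to be the mean of the targets. Then $B_\Psi$ is their covariance $B$, and $\operatorname{Tr}B=V^2$. For $\delta\le\varepsilon$ and $T\ge N$ we obtain
$$\bar m_T=O\big(1+\log\det(I+B/\varepsilon^2)\big).$$
This is always $O(1+V^2/\varepsilon^2)$. If the targets lie in an unknown $k$-dimensional affine subspace, it is $O(1+k\log(1+V^2/(k\varepsilon^2)))$. If the eigenvalues of $B$ decay as $j^{-\alpha}$ for a fixed $\alpha>1$, it is $O(1+\varepsilon^{-2/\alpha})$.

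**Changing Environments:** A moving reference sequence contributes only the second moment of its increments. Drift confined to a few directions therefore costs only logarithmically in its speed. The algorithm does not need to know $\Psi$.

**Remark 5.1.** Suppose each task is run until acceptance and accepts only points within $\delta$ of its target. Then the last iterate can serve as $\hat\theta_t$, and no oracle is needed.

The log-determinant cannot be improved, whatever the covariance.

**Theorem 5.2.** *For every $B\succeq0$ and $\varepsilon>0$ there is a distribution over feasibility tasks with margin $\varepsilon$ such that $\mathbb E\theta^*=0$, $\mathbb E\theta^*\theta^{*\top}\preceq B$ and $\|\theta^*\|^2\le\operatorname{Tr}B$, with the following property. Every learner, even a randomized one that knows the distribution, receives at least $\mathcal L(B)/24-1/4$ cuts in expectation before it is accepted.*

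When tasks are drawn independently, earlier tasks give no further information to a learner who knows the distribution. The lower bound therefore applies to every meta-learner and every $T$. Together, the two theorems show that the minimax cost per task under covariance $B$ is $\Theta(\mathcal L(B))$ once $T\ge N$, up to an additive constant.

## 6 Fast Rates for Statistical Learning-to-Learn

Let $\mathcal Q$ be a distribution over pairs $(\mathcal P,\theta^*)$ with $\|\theta^*\|\le R$. Suppose that examples $(x,y)\sim\mathcal P$ satisfy $\|x\|\le1$ and $y\langle\theta^*,x\rangle\ge\varepsilon$ almost surely. Let $B_{\mathcal Q}$ be the covariance of $\theta^*$.

**Corollary 6.1.** *Run Algorithm 2 with $\delta=0$ on $T\ge N$ independent tasks from $\mathcal Q$, each with $n$ independent examples. Choose $t$ uniformly from $\{1,\dots,T\}$, and apply the procedure used on task $t$ to $n$ examples from a new task. Output the iterate $\theta$ used on a uniformly random one of these examples. Then*
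$$\mathbb E\Pr_{(x,y)\sim\mathcal P}\big[y\langle\theta,x\rangle\le0\big]=O\left(\frac{1+\log\det(I+B_{\mathcal Q}/\varepsilon^2)}n\right).$$

For tasks that share a $k$-dimensional linear representation, the error is $O(k\log(2+R/\varepsilon)/n)$. The input distribution may differ arbitrarily from task to task.

## 7 Conclusion

Letting a gradient expire after the iterate has travelled along it turns the trace in the bound for preconditioned gradient descent into a log-determinant. This gives an elementary deterministic cutting-plane method with near-cubic total cost. It also gives the optimal number of adaptation steps for every task covariance.

The step bounds require cuts that are consistent with one target, so they do not cover noisy gradients. We have not analyzed finite-precision arithmetic. We also do not know whether the factor $\log d$ in the cost per call can be removed.

## A Background on Matrices

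We use the following standard facts, for $A\succ0$ and $X,Y\succeq0$.

1. $\det(A+vv^\top)=(1+v^\top A^{-1}v)\det A$. Given $A^{-1}$, the inverse of a positive definite matrix $A\pm vv^\top$ can be computed in $O(d^2)$ operations.
2. $\log\det$ is increasing and concave on positive definite matrices. Consequently $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{Tr}(Y)/\ln2$, and $\log\det(I+cX)\le c\log\det(I+X)$ for $c\ge1$.
3. If $v=v_1+\dots+v_n$, then $vv^\top\preceq n\sum_iv_iv_i^\top$.

## B Guarantees for Bounded Gradients

*Proof of Corollary 3.1.* Put $M=I+\Sigma/\varepsilon^2\succeq I$, so that $H/\varepsilon^2=M/12$. Since $\operatorname{Tr}G\le m$,
$$\det(I+HG/\varepsilon^2)=\det M\cdot\det(M^{-1}+G/12)\le\det M\cdot\det(I+G/12)\le e^{m/12}\det M .$$
As $1/(12\ln2)<1/8$, the right side of (3) is at most
$$\frac12\Big(12\|u-\phi\|^2_{(\Sigma+\varepsilon^2I)^{-1}}+\mathcal L(\Sigma)-\frac m8\Big)=\frac{\mathbf U(\phi,\Sigma;u)-m}{16}.$$
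On a task, the left side of (3) is nonnegative at $u=\theta^*$, which gives the bound on the number of cuts. ∎

*Proof of Corollary 3.2.* Let $z=R^2/(d\varepsilon^2)$. For the default parameters and $\|u\|\le R$,
$$\mathbf U\le\frac{96dz}{1+z}+8d\log(1+z)\le(96\ln2+8)\,d\log(1+z)<N ,$$
using $z/(1+z)\le\ln(1+z)$. This proves the first claim.

For the second claim, a zero subgradient identifies an exact minimizer, in which case we stop and output it. Otherwise, after $N$ rounds the left side of (3) is negative for every $\|u\|\le R$. In particular $\sum_jw_j>0$, and convexity gives
$$f(\bar\theta)-f(u)\le\frac{\sum_jw_j\langle g_j,\theta_j-u\rangle}{\sum_jw_j}<\varepsilon .$$

If $N\ge d$, the running time in Theorem 3.1 is already $O(N^2d)$. If $N<d$, write $H=hI$ and let $Z$ have columns $\lambda_jg_j$ for $j\in S$. Then
$$P=hI-h^2Z(I+hZ^\top Z)^{-1}Z^\top .$$
We store the inner inverse in place of $P$. Applying $P$ to a vector costs $O(Nd)$. So does adding or removing a column of $Z$, by the block inversion formula. There are at most $2N$ passes. ∎

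## C Analysis of Restarts

Write $\mathcal E(\phi,H)=\{u:\|u-\phi\|_{H^{-1}}\le1\}$, and let $m$ be as in Section 4.

**Lemma C.1.** *Suppose $\emptyset\ne K\subseteq\mathcal E(\phi,H)$, and LAPSE$(\phi,H)$ completes $m$ rounds with vectors from a separation oracle for $K$. Then the parameters (7) satisfy $K\subseteq\mathcal E(\phi',H')$ and $\det H'\le2^{-m/16}\det H$.*

*Proof.* Use the notation of Lemma 3.1, and let $J=\{j\in S:r_j\ge1/16\}$. Fix $u\in K$ and put $y_j=\lambda_j\langle g_j,\theta_j-u\rangle\ge0$, so that $r_j(u)=1-y_j$. Bound $r_j$ by $1/16$ outside $J$ and by $(r_j^2+1)/2$ on $J$. Since $\|u-\phi\|_{H^{-1}}\le1$, identity (5) gives
$$0\le\sum_{j\in S}r_jy_j=\langle\theta-\phi,u-\phi\rangle_{H^{-1}}+\sum_{j\in S}r_j-Q\le\frac m{16}+\frac{|J|+1-Q}2 .$$
Combining this with $Q\ge m/4$, $|J|\le m$ and $m\ge8$, we obtain
$$|J|\ge\frac m8-1,\qquad Q\le\frac{9m}8+1\le2m,\qquad\sum_{j\in J}y_j\le16\sum_{j\in S}r_jy_j\le7m+8\le8m .$$

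Let $A=H^{-1}+\sum_{j\in J}\lambda_j^2g_jg_j^\top$, so that $H'=81m^2A^{-1}$. We have $\lambda_j\langle g_j,\theta-u\rangle=r_j-1+y_j$. Hence $\|\theta-u\|_A$ is the Euclidean norm of the following vector in $\mathbb R^d\times\mathbb R^J$:
$$\big(H^{-1/2}(\theta-\phi),\,(r_j)_{j\in J}\big)-\big(H^{-1/2}(u-\phi),\,\mathbf 1\big)+\big(0,\,(y_j)_{j\in J}\big).$$
The three terms have norms at most $\sqrt{2m}$, $\sqrt{1+m}$ and $8m$. Their sum is at most $9m$, so $u\in\mathcal E(\phi',H')$.

Finally, part 3 of Lemma 3.1 and the choice of $m$ give
$$\frac{\det H'}{\det H}=\frac{(9m)^{2d}}{\det(HA)}\le(9m)^{2d}\,2^{1-m/8}\le2^{-m/16}.\qquad∎$$

*Proof of Theorem 4.1.* Initially $K\subseteq\mathcal E(0,R^2I)$. If the oracle ever accepts a query, we are done. Otherwise, by Lemma C.1, each run preserves containment and multiplies the volume by at most $2^{-m/32}$. After $\lceil32d\log(R/\varepsilon)/m\rceil$ runs, the volume has been multiplied by at most $(\varepsilon/R)^d$. These runs make at most $32d\log(R/\varepsilon)+m$ calls.

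By Theorem 3.1, a run of $m'\le m$ rounds costs $O(m'd^2+m'^2d)$. The update (7) follows a complete run and costs $O(md^2+d^3)$ by Gaussian elimination. Since $m\ge d$, the amortized cost per call is $O(md)=O(d^2\log2d)$. The state consists of $O(m)$ vectors and a constant number of $d\times d$ matrices. ∎

## D Guarantees Across Tasks

*Proof of Theorem 5.1.* By Corollary 3.2, $m_1\le N$. For $t\ge2$ let $\mathbf U_t=\mathbf U(\phi_t,\Sigma_t;\theta_t^*)$. If task $t$ causes no restart, then $m_t\le\min\{\mathbf U_t,N\}$ by Corollary 3.1. If it causes one, then $\mathbf U_t\ge N$ by Corollary 3.1 and $m_t\le2N$ by Corollary 3.2. In both cases
$$m_t\le2\min\{\mathbf U_t,N\}.$$

Define
$$v_t=\hat\theta_t-\hat\theta_{t-1},\qquad z_t=\frac1T\|v_t\|^2_{(\Sigma_t+\varepsilon^2I)^{-1}},\qquad\Lambda=\mathcal L(\Sigma_{T+1}).$$
We have $\Sigma_2=0$ and $\Sigma_{t+1}=\Sigma_t+v_tv_t^\top/T$. Fact 1 therefore gives
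$$\Lambda=\sum_{t=2}^T\log(1+z_t)\ge\sum_{t=2}^T\min\{z_t,1\}.$$
Since $\theta_t^*-\phi_t=v_t+(\theta_t^*-\hat\theta_t)$ and $\Sigma_t\preceq\Sigma_{T+1}$,
$$\mathbf U_t\le192\,Tz_t+192\,\delta^2/\varepsilon^2+8\Lambda .$$
Also $\min\{192Tz_t,N\}\le(192T+N)\min\{z_t,1\}$. Summing over tasks yields
$$\bar m_T\le\frac NT+\Big(400+\frac{2N}T\Big)\Lambda+384\,\frac{\delta^2}{\varepsilon^2}.\tag{8}$$

It remains to bound $\Lambda$. Let $e_t=\hat\theta_t-\theta_t^*$ and $E=\frac1T\sum_te_te_t^\top$, so that $\operatorname{Tr}E\le\delta^2$. Decompose
$$v_t=e_t+(\theta_t^*-\psi_t)+(\psi_t-\psi_{t-1})-(\theta_{t-1}^*-\psi_{t-1})-e_{t-1}.$$
Fact 3 gives $\Sigma_{T+1}\preceq10(B_\Psi+E)$. Fact 2 then gives $\Lambda\le10\mathcal L(B_\Psi)+15\delta^2/\varepsilon^2$. Substituting into (8) completes the proof. ∎

*Proof of Corollary 6.1.* The procedure used on task $t$ depends only on earlier tasks. Its expected number of mistakes on a new task is therefore $\mathbb Em_t$. Given the task, each example is independent of the iterate used to classify it. Hence the expected error of the output is $\mathbb E\bar m_T/n$.

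Apply Theorem 5.1 with $\psi_t=\mathbb E\theta^*$ for all $t$. Then $\mathbb EB_\Psi=B_{\mathcal Q}$, and concavity gives $\mathbb E\mathcal L(B_\Psi)\le\mathcal L(B_{\mathcal Q})$. ∎

## E A Lower Bound for Every Task Covariance

*Proof of Theorem 5.2.* We adapt the bisection construction of [8] to the spectrum of $B$. By scaling and rotating, assume $\varepsilon=1$ and $B=\operatorname{Diag}(b_1,\dots,b_d)$. We build an ordered list of tests, each of which introduces new independent uniform signs.

**Large eigenvalues.** If $b_j\ge4$, let $n_j=\lfloor\log_4b_j\rfloor\ge1$ and draw signs $\xi_{j,1},\dots,\xi_{j,n_j}$. Define
$$c_{j,l}=\sum_{a=1}^l\xi_{j,a}2^{n_j-a},\qquad\theta_j^*=c_{j,n_j}.$$
For $l=1,\dots,n_j$ in this order, add the test $|\theta_j-c_{j,l}|<2^{n_j-l}$, where $\theta_j$ now denotes the $j$th coordinate of the query. If the test fails, its cut $g$ is the $j$th basis vector times the sign of $\theta_j-c_{j,l}$. Since $|\theta_j^*-c_{j,l}|\le2^{n_j-l}-1$, we have $\langle g,\theta-\theta^*\rangle\ge1$. Given the earlier signs, a fixed query passes for at most one value of $\xi_{j,l}$.

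**Small eigenvalues.** Greedily group the coordinates with $b_j<4$ into blocks $C$ with $4\le\sum_{j\in C}b_j<8$. The leftover coordinates have total less than 4, and we set $\theta^*_j=0$ on them. On each block, set $\theta_j^*=\xi_j\sqrt{b_j}$ and add the test $\|\theta_C-\theta_C^*\|<1$. If the test fails, its cut is the unit vector along $\theta_C-\theta_C^*$, which again satisfies $\langle g,\theta-\theta^*\rangle\ge1$. Since $\|\theta_C^*\|\ge2$, a fixed query cannot pass for both a sign vector and its negation.

**The task.** A query is accepted if it passes all tests. Otherwise it receives the cut of the first test that it fails. The accepted set is convex and contains the open unit ball around $\theta^*$, and each cut separates the query from it. The coordinates of $\theta^*$ are independent and centered, with $(\theta_j^*)^2\le b_j$. This gives the stated conditions on $\theta^*$.

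Let $n$ be the number of tests. A large eigenvalue contributes $\log(1+b_j)\le2n_j+3\le5n_j$ to $\mathcal L(B)$. A block contributes at most $8/\ln2<12$, and the leftover coordinates contribute less than 6. Hence $\mathcal L(B)\le12n+6$.

**The cost.** We may assume that the learner is eventually accepted with probability one, since otherwise its expected cost is infinite. For each $l\le n$, consider the first query that passes tests $1,\dots,l-1$. All earlier answers are determined by the signs of those tests and by the learner's randomness, and so is this query. It is therefore independent of the new signs in test $l$, and it fails that test with probability at least $1/2$.

Failures counted for different $l$ belong to different queries, because each rejected query has a unique first failed test. The expected number of cuts is thus at least $n/2\ge\mathcal L(B)/24-1/4$. ∎
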